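\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\Pc}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Level}{\mathrm{Level}}

\title{Convex-Concave Minimax Problems with Coupled Linear Constraints:\\
The Reversed Max-Min Inequality and Its Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex-concave minimax problems over compact convex sets in which $k$ linear constraints tie the inner variable to the outer one, and the inner problem is always feasible. These problems are known to be NP-hard and to violate the max-min inequality. We show that the inequality always holds in reverse: the optimal value is at most the max-min value obtained by exchanging the two operators. We then determine the cost of reaching this max-min value within an error $\epsilon$, for strongly convex-strongly concave objectives. For quadratics over polytopes, with $\epsilon$ given in binary, the task is polynomial for $k\le2$ and PPAD-complete for $k\ge3$. In the latter case it is already PPAD-hard to cover any fixed fraction of the distance from the uncoupled saddle value to the max-min value. Covering any fixed fraction of the remaining distance to the optimum is NP-hard, even for $k=1$. For smooth objectives under a uniform Slater condition, the first-order oracle complexity of reaching the max-min value is polylogarithmic in $1/\epsilon$ for $k\le2$, and it is $\epsilon^{-(k-1)/2}$, up to logarithmic factors, for every fixed $k\ge3$.
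\end{abstract}

\section{Introduction}

The classical \emph{saddle point problem}
\begin{equation}\label{eq:saddle}
v_0:=\min_{x\in\X}\max_{y\in\Y}f(x,y)
\end{equation}
is well understood when $f$ is continuous and convex-concave and the sets $\X,\Y$ are compact and convex. The order of the two operators is irrelevant, and efficient algorithms are available. Tsaknakis, Hong and Zhang \cite{THZ} asked what remains of this picture when $k$ linear constraints couple the two variables:
\begin{equation}\tag{mM-I}\label{eq:mMI}
v_I:=\inf_{x\in\X}\phi(x),\qquad \phi(x):=\max_{y\in\Y,\ Ax+By\le c}f(x,y).
\end{equation}
They proved that \eqref{eq:mMI} is NP-hard even for strongly convex-strongly concave $f$, and they gave a dual method that reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. They also compared \eqref{eq:mMI} with the problem in which the operators are exchanged and the constraints stay with the maximizer:
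\begin{equation}\tag{Mm-O}\label{eq:MmO}
v_O:=\max_{y\in\Y,\ Ax^*(y)+By\le c}\Big(\min_{x\in\X}f(x,y)\Big),\qquad x^*(y)\in\arg\min_{x\in\X}f(x,y).
\end{equation}
We keep their names, in which I and O stand for inner-level and outer-level coupling. For general objectives they found that either of $v_I$ and $v_O$ can be the larger one.

In this work we show that, if $f$ is convex-concave and the inner problem of \eqref{eq:mMI} is always feasible, then
\begin{equation}\label{eq:chain}
v_I\le v_O\le v_0 .
\end{equation}
The max-min value is therefore a level that the minimizer can always reach. It offers a target between stationarity, which does not bound the objective value, and global optimality, which is intractable. Our main results determine how hard it is to reach this target.

\subsection{A Representative Example}

In the applications of \cite{THZ}, an adversary and a user share a limited resource. Let the adversary be the minimizer. In \eqref{eq:mMI} the adversary moves first, and the user works with what is left. In \eqref{eq:MmO} the user moves first and must leave room for a reply that ignores the limit. The first inequality in \eqref{eq:chain} says that the adversary never loses by moving first.

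For instance, let $f(x,y)=(x-\frac12)^2-2y^2$ on $[0,1]^2$, with the constraint $x\le y$. Then $v_0=0$. The best response is always $x=\frac12$, so $v_O=-\frac12$. An adversary who moves first prefers $x=1$, which is costly but restricts the user the most, and obtains $v_I=-\frac74$.

\subsection{Contributions}

Throughout, the sets are compact and convex, $f$ is continuous and convex-concave, and the inner problem of \eqref{eq:mMI} is feasible for every $x$. Our results are the following.

\smallskip
\noindent$\bullet$ We prove \eqref{eq:chain}. If the symmetric feasibility condition also holds, all four coupled problems of \cite{THZ} are totally ordered. For strongly convex-strongly concave objectives we describe exactly which values they can take (Section \ref{sec:relations}).

\smallskip
\noindent$\bullet$ We classify the cost of finding $x$ with $\phi(x)\le t+\epsilon$ as the level $t$ moves from $v_0$ through $v_O$ to $v_I$. For strongly convex-strongly concave quadratics over polytopes, with $\epsilon$ given in binary, the answer is as follows for every fixed fraction $\vartheta\in(0,1]$ (Theorem \ref{thm:main}).
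\begin{center}
\begin{tabular}{l|cc}
level $t$ & $k=1,2$ & $k\ge3$\\ \hline
$v_0$ & polynomial & polynomial\\
$v_0-\vartheta(v_0-v_O)$ & polynomial & PPAD-complete\\
$v_O-\vartheta(v_O-v_I)$ & NP-hard & NP-hard
\end{tabular}
\end{center}

\noindent$\bullet$ For smooth strongly convex-strongly concave objectives under a uniform Slater condition, we determine the first-order oracle complexity of reaching $v_O+\epsilon$. It is polylogarithmic for $k\le2$, and it is $\epsilon^{-(k-1)/2}$ up to logarithmic factors for each fixed $k\ge3$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The upper bounds do not depend on the dimensions of $x$ and $y$. The lower bound holds for randomized algorithms, on instances with $v_I=v_O$. Hence the $\epsilon^{-2}$ rate for stationarity does not extend to this guarantee, nor does any rate whose exponent is independent of $k$.

\subsection{Related Works}

\noindent{\bf Minimax problems with coupled constraints.} The algorithms that followed \cite{THZ} mostly compute stationary or KKT points; see, e.g., \cite{DWZ,HTWX,ZXD}. Goktas and Greenwald \cite{GG} obtain global solutions under the assumption that $\phi$ is convex. We are not aware of earlier work that uses $v_O$ as a guarantee for \eqref{eq:mMI}.

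\smallskip
\noindent{\bf Fixed points and minimax inequalities.} Our proof of \eqref{eq:chain} is a short application of von Neumann's intersection argument, in the form given by Kakutani \cite{Kakutani}. Deriving minimax inequalities in this way is classical \cite{Ha}. Our lower bounds show that here the fixed point computation cannot be avoided.

\smallskip
\noindent{\bf Constrained min-max equilibria.} Daskalakis, Skoulakis and Zampetakis \cite{DSZ} proved that local min-max equilibria of nonconvex objectives are PPAD-hard under coupled constraints. The closest result to ours is due to Bernasconi, Castiglioni, Celli and Farina \cite{BCCF}, who prove PPAD-hardness of equilibria for bilinear objectives when the players have different constraints. We borrow two devices from this line of work: constraints that make one player imitate the other, and a term $\langle\tau,y-x\rangle$ that embeds a vector field $\tau$ in the objective. In those reductions the number of constraints grows with the dimension, and the output must be an equilibrium. Here three constraints suffice, and the output only needs to have a low value. We must therefore exclude every low point that does not encode a solution.

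\smallskip
\noindent{\bf Quadratic programs and circuits.} Our PPAD reduction starts from Mehta's two-dimensional piecewise linear fixed point problem \cite{Mehta}. Lemma \ref{lem:encode} adapts the quadratic gate gadget of Fearnley, Goldberg, Hollender and Savani \cite{FGHS}. Kontogiannis, Pagourtzis and Panageas \cite{KPP} observed that this encoding is convex once the inputs are fixed, and deduced that KKT points are CLS-hard with two negative eigenvalues. Lemma \ref{lem:poly} uses Yarotsky's sawtooth approximation of the square \cite{Yarotsky}, in the spirit of \cite{BN}. Our NP-hardness proof is a variation on the hardness of quadratic programs with one negative eigenvalue \cite{PV}.

\smallskip
\noindent{\bf Query lower bounds.} Hiding a path in a vector field is the standard way to prove lower bounds for fixed points \cite{HPV,CD,CT}. In our setting the objective reveals the end of the path from a distance $\sqrt\epsilon$, far larger than the width $\epsilon$ of the path, so these bounds do not apply directly. We route the path through pairwise intersecting connected sets, as in constructions of clique minors in grids \cite{Wood}.

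\section{Relations between the coupled problems}\label{sec:relations}

Let $s(x,y):=c-Ax-By\in\R^k$ denote the slack, and let $\Psi(y):=\min_{x\in\X}f(x,y)$. Norms are Euclidean unless indicated, and $[\cdot]_+$ is the componentwise positive part. Besides \eqref{eq:mMI} and \eqref{eq:MmO}, two mirror problems are defined in \cite{THZ}:
\begin{align}
v_I'&:=\sup_{y\in\Y}\ \min_{x\in\X,\ s(x,y)\ge0}f(x,y),\tag{Mm-I}\\
v_O'&:=\min_{x\in\X,\ s(x,y^*(x))\ge0}\ \max_{y\in\Y}f(x,y),\qquad y^*(x)\in\arg\max_{y\in\Y}f(x,y).\tag{mM-O}
\end{align}
If a best response is not unique, an outer-level constraint is required to hold for at least one best response.

\begin{assumption}\label{as:basic}
The sets $\X,\Y$ are nonempty, compact and convex. The function $f$ is continuous, convex in $x$ and concave in $y$. For every $x\in\X$ there is $y\in\Y$ with $s(x,y)\ge0$.
\end{assumption}

\begin{theorem}[Reversed max-min inequality]\label{thm:chain}
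Under Assumption \ref{as:basic}, problem \eqref{eq:MmO} is feasible and $v_I\le v_O\le v_0$. If, in addition, for every $y\in\Y$ there is $x\in\X$ with $s(x,y)\ge0$, then
\[
v_I\le v_O\le v_0\le v_O'\le v_I'.
\]
\end{theorem}

\begin{proof}
Consider the correspondences
\[
S(x):=\{y\in\Y: s(x,y)\ge0,\ f(x,y)\ge v_I\},\qquad T(y):=\arg\min_{x\in\X}f(x,y).
\]
Both have closed graphs and nonempty convex values; $S(x)$ is nonempty because $\phi(x)\ge v_I$. By Kakutani's theorem there is a pair with $x\in T(y)$ and $y\in S(x)$. This pair is feasible for \eqref{eq:MmO}, and $\Psi(y)=f(x,y)\ge v_I$. The feasible pairs of \eqref{eq:MmO} form a compact set, so $v_O$ is attained, and $v_I\le v_O\le\max_\Y\Psi=v_0$. For the last two inequalities, exchange the players and replace $f$ by $-f$.
\end{proof}

Thus the three pairs of values that have no fixed order in \cite[Sec.~2]{THZ} all acquire one under convexity. The next result shows that only one further relation holds.

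\begin{proposition}[Attainable values]\label{prop:values}
Numbers $a_1\le\dots\le a_5$ are the values $v_I,v_O,v_0,v_O',v_I'$ of some strongly convex-strongly concave instance satisfying all hypotheses of Theorem \ref{thm:chain} if and only if $a_2=a_3=a_4$ or $a_2<a_3<a_4$.
\end{proposition}
\noindent{\it Proof.} See Appendix \ref{app:relations}.

\section{Computational complexity of \eqref{eq:mMI}}\label{sec:complexity}

A \emph{quadratic instance} consists of a rational quadratic $f$ with $\nabla^2_{xx}f\succ0\succ\nabla^2_{yy}f$, polytopes $\X,\Y$ given by rational inequalities, and rational $A,B,c$. Assumption \ref{as:basic} is promised to hold.

\begin{definition}
For $\theta\in[0,2]$ define the level
\[
t_\theta:=\begin{cases}v_0-\theta(v_0-v_O),&0\le\theta\le1,\\ v_O-(\theta-1)(v_O-v_I),&1\le\theta\le2.\end{cases}
\]
The input of $\Level_k(\theta)$ is a quadratic instance with $k$ coupled constraints and a rational $\epsilon\in(0,1)$ in binary. The task is to find $x\in\X$ with $\phi(x)\le t_\theta+\epsilon$.
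\end{definition}

The level $t_\theta$ is not part of the input. By membership in PPAD we mean a polynomial-time reduction to End-of-Line under which, on inputs satisfying the promise, every solution is mapped to a valid output.

\begin{theorem}[Complexity of each level]\label{thm:main}
Fix $k\ge1$ and a rational $\theta\in[0,2]$. Then $\Level_k(\theta)$ is
\begin{enumerate}
\item solvable in polynomial time if $\theta=0$, or if $k\le2$ and $\theta\le1$;
\item PPAD-complete if $k\ge3$ and $0<\theta\le1$;
\item NP-hard if $\theta>1$.
\end{enumerate}
\end{theorem}

Repeating a constraint changes nothing. It is therefore enough to prove the second claim of part 1 for $k=2$, the hardness in part 2 for $k=3$, and part 3 for $k=1$.

\subsection{Algorithms}

We work under the following assumption, which is also used in Section \ref{sec:oracle}. A quadratic instance satisfies it with constants that can be computed in polynomial time.

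\begin{assumption}\label{as:smooth}
There are constants $0<\mu\le1$ and $L,D\ge1$ such that, on $\X\times\Y$, the function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, its gradient is $L$-Lipschitz, and $\|x\|,\|y\|,\|\nabla f\|,\|A\|,\|B\|,\|c\|\le D$.
\end{assumption}

The number $R:=3D^2$ then bounds both $\|s\|$ and $\max f-\min f$. As in \cite{THZ}, for $\lambda\in\R^k_+$ let
\[
\mathcal L(x,y,\lambda):=f(x,y)+\lambda^Ts(x,y),\qquad H(x,\lambda):=\max_{y\in\Y}\mathcal L(x,y,\lambda)\ge\phi(x).
\]
The Lagrangian applies the multiplier to both players. We instead apply it to the maximizer only. Let $(x_\lambda,y_\lambda)$ be the saddle point of $f(x,y)-\lambda^TBy$ on $\X\times\Y$, and put
\[
\psi(\lambda):=f(x_\lambda,y_\lambda),\qquad s_\lambda:=s(x_\lambda,y_\lambda).
\]
For a quadratic instance and rational $\lambda$, this saddle point solves a monotone affine variational inequality over a polytope. It can thus be computed exactly in polynomial time by convex quadratic programming \cite{KTK}. We also need the relaxed value
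\[
v_O^\delta:=\max\{\Psi(y):\ y\in\Y,\ s(x^*(y),y)\ge-\delta\one\}.
\]

\begin{lemma}\label{lem:basic}
Suppose that Assumptions \ref{as:basic} and \ref{as:smooth} hold.
\begin{enumerate}
\item We have $x_\lambda=x^*(y_\lambda)$, and $y_\lambda$ maximizes $\Psi(y)-\lambda^TBy$. In particular, $\psi(0)=v_0$, and $s_\lambda\ge-\delta\one$ implies $\psi(\lambda)\le v_O^\delta$.
\item The map $\lambda\mapsto(x_\lambda,y_\lambda)$ is $D/\mu$-Lipschitz, and $\psi$ is nonincreasing along rays from the origin.
\item $\phi(x_\lambda)\le H(x_\lambda,\lambda)=\psi(\lambda)+\lambda^Ts_\lambda$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:relax}
Given a quadratic instance and $\epsilon\in(0,1)$, one can compute in polynomial time a rational $\delta\in(0,1)$ with $v_O^\delta\le v_O+\epsilon$.
\end{lemma}
\noindent{\it Proofs.} See Appendix \ref{app:complexity}.

\medskip
Fix $\delta,\epsilon\in(0,1)$. A \emph{level test} takes $t\in[v_0-2R,v_0)$ and either returns $x$ with $\phi(x)\le t+\epsilon$, or correctly reports that $t\le v_O^\delta$. With $O(\log(R/\epsilon))$ level tests we can find $x$ such that
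\begin{equation}\label{eq:outer}
\phi(x)\le v_O^\delta+2\epsilon .
\end{equation}
Indeed, an approximate solution of \eqref{eq:saddle} gives $t_+\in[v_0-\epsilon/2,v_0]$ and $x$ with $\phi(x)\le H(x,0)\le t_++\epsilon$. The number $t_-:=t_+-R$ satisfies $t_-\le v_O^\delta$. Bisection preserves these two properties, and we stop when $t_+-t_-\le\epsilon$.

Our level tests search a surface of multipliers of dimension $k-1$. Put $\gamma:=\delta/4$. For $p$ in the unit simplex $\Delta_k$, let $\alpha(p)>0$ be the solution of
\begin{equation}\label{eq:alpha}
\psi(\alpha p)-\gamma\alpha=t,
\end{equation}
and let $\lambda(p):=\alpha(p)p$. The left side of \eqref{eq:alpha} starts at $v_0$ and decreases at rate at least $\gamma$. Hence $\alpha(p)$ is unique, it is at most $2R/\gamma$, and it can be approximated by bisection from approximate values of $\psi$. For the same reason,
\begin{equation}\label{eq:alphalip}
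\gamma|\alpha(p)-\alpha(p')|\le|\psi(\alpha(p)p)-\psi(\alpha(p)p')|\le\frac{2RD^2}{\gamma\mu}\|p-p'\|.
\end{equation}

\begin{lemma}[Two constraints]\label{lem:two}
Suppose that Assumptions \ref{as:basic} and \ref{as:smooth} hold, let $k=2$, and put $\Theta:=2D/(\mu\delta\epsilon)$. A level test can be carried out by computing $O(\log^2\Theta)$ pairs $(x_\lambda,y_\lambda)$ to accuracy $\Theta^{-O(1)}$.
\end{lemma}

\begin{proof}
Given $p\in\Delta_2$, write $\lambda=\lambda(p)$. The function $H(\cdot,\lambda)$ is $D(1+\|\lambda\|)$-Lipschitz. So $O(\log\Theta)$ bisection steps on \eqref{eq:alpha} give $\tilde x\in\X$ and $\tilde s$ with
\[
H(\tilde x,\lambda)\le H(x_\lambda,\lambda)+\epsilon,\qquad\|\tilde s-s_\lambda\|\le\gamma.
\]
If $p^T\tilde s\le-2\gamma$, we return $\tilde x$. This is correct because Lemma \ref{lem:basic} and \eqref{eq:alpha} give
\[
\phi(\tilde x)\le t+\alpha(p)(\gamma+p^Ts_\lambda)+\epsilon\le t+\epsilon .
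\]
Otherwise some index $i$ has $p_i>0$ and $\tilde s_i>-2\gamma$. We label $p$ with $i$, and note that $[s_\lambda]_i>-3\gamma$.

Unless a point is returned, the two endpoints of $\Delta_2$ receive different labels. By \eqref{eq:alphalip}, $O(\log\Theta)$ bisection steps on $\Delta_2$ then either return a point, or produce $p,p'$ with different labels and $\|s_{\lambda(p)}-s_{\lambda(p')}\|\le\gamma$. In the second case $s_{\lambda(p)}\ge-4\gamma\one$, and so $t\le\psi(\lambda(p))\le v_O^\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1 and membership in part 2]
For $\theta=0$, return $x_\lambda$ with $\lambda=0$. Since $t_\theta$ is nonincreasing in $\theta$, it remains to treat $\theta=1$. Use Lemma \ref{lem:relax} to choose $\delta$ with $v_O^\delta\le v_O+\epsilon/2$. For $k=2$, apply \eqref{eq:outer} and Lemma \ref{lem:two} with tolerance $\epsilon/4$. The number of steps and the lengths of all bisection points are polynomial.

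For general $k$, let $\gamma':=\delta^2/(2R)$ and consider the self-map $T(\lambda):=[-s_\lambda]_+/\gamma'$ of $[0,R/\gamma']^k$. It can be evaluated in polynomial time, and its Lipschitz constant has polynomial length. For such maps, finding a point whose residual is below a tolerance given in binary is in PPAD \cite[Sec.~2]{EY}. Let $\|T(\lambda)-\lambda\|\le\epsilon/(2R)$. By Lemma \ref{lem:basic},
\[
-R\le\phi(x_\lambda)-\psi(\lambda)\le\lambda^Ts_\lambda\le\frac\epsilon2-\frac{\|[-s_\lambda]_+\|^2}{\gamma'}.
\]
Hence $\|[-s_\lambda]_+\|^2\le2R\gamma'=\delta^2$, and $\phi(x_\lambda)\le\psi(\lambda)+\epsilon/2\le v_O^\delta+\epsilon/2\le v_O+\epsilon$.
\end{proof}

\subsection{Hardness}

A \emph{circuit} has an input in $[0,1]^d$ and a sequence of gates of the form $[\ell_j]_+$, where $\ell_j$ is a rational affine function of the input and the earlier gates. Its outputs are designated gates. Circuits can express maxima, minima and absolute values. Their values and Lipschitz constants have bounds of polynomial length. All constructions in the next three lemmas are rational and take polynomial time.

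\begin{lemma}\label{lem:encode}
Given a circuit, one can construct a box $\W$ in the nonnegative orthant, a circuit $W:[0,1]^d\to\W$ whose outputs include the gates of the given circuit, and a quadratic $Q$ with $\nabla^2_{ww}Q\succeq2I$, such that
\[
Q(W(z),z)=0,\qquad Q(w,z)\ge\|w-W(z)\|^2\qquad\text{for all }w\in\W,\ z\in[0,1]^d .
\]
\end{lemma}

\begin{lemma}\label{lem:dent}
Given a circuit with output $o:[0,1]^d\to[0,1]$, one can construct a box $\W$ in the nonnegative orthant, a circuit $W:[0,1]^d\to\W$, a number $\eta\in(0,\frac14]$ and a strongly convex quadratic $q$ such that, on $[0,1]^d\times\W$,
\begin{enumerate}
\item $q(z,w)\ge\|z\|^2-\eta$, and $q(z,w)\ge\|z\|^2$ whenever $o(z)=0$;
\item $q(z,W(z))=\|z\|^2-\eta\,o(z)^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:poly}
Given a convex quadratic $q$ on a box $\mathcal B$ and $\xi>0$, one can construct a polytope $\Pc\subseteq\mathcal B\times[0,1]^n$, an affine function $\tilde q$, and a map $\Gamma$ computed by circuit gates, with the following properties. On $\Pc$ we have $\tilde q(b,g)\ge q(b)$. For every $b\in\mathcal B$ we have $(b,\Gamma(b))\in\Pc$ and $\tilde q(b,\Gamma(b))\le q(b)+\xi$.
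\end{lemma}
\noindent{\it Proofs.} See Appendix \ref{app:complexity}.

\medskip
In the reduction below, the maximizer pays a price $\rho$ to relax the constraints. A minimizer who moves first can force a significant payment only by exhibiting an approximate fixed point. A minimizer who moves second forces the payment automatically, by applying the fixed point map to the opponent's move.

\begin{proof}[Proof of Theorem \ref{thm:main}, hardness in part 2]
It is PPAD-hard to find a fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit \cite[Theorem 14]{Mehta}. Let $L_F$ be a Lipschitz constant of $F$ in the norm $\|\cdot\|_1$. Once the signs of all gate arguments are fixed, minimizing $\|F(z)-z\|_1$ is a linear program of polynomial size. Its value is either zero or at least $1/\kappa$, where $\kappa$ is an integer of polynomial length that does not depend on the signs. Hence an exact fixed point can be computed from any rational $z$ at which
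\[
o(z):=\big[1-\kappa\|F(z)-z\|_1\big]_+
\]
is positive.

\smallskip\noindent{\bf The instance.}
Apply Lemma \ref{lem:dent} to $o$, obtaining $q,W,\eta$. Put $\xi:=\theta\eta/13$ and $\epsilon:=8\xi$. Apply Lemma \ref{lem:poly} with accuracy $\xi$ to $q(z,w)$, and also to $\|u\|^2$ on $[0,1]^2$. This gives polytopes $\Pc_X$ and $\Pc_Y$, with points $(z,w,g)$ and $(u,g')$, affine functions $\tilde q_X,\tilde q_Y$, and maps $\Gamma_X,\Gamma_Y$. We call $(z,W(z),\Gamma_X(z,W(z)))\in\Pc_X$ the \emph{lift} of $z$.

The map that sends $u$ to the lift of $F(u)$ is computed by a circuit. Let $\W',W',Q'$ be given by Lemma \ref{lem:encode} for this circuit. Define $\X$ as the set of $x\in\W'$ whose output coordinates $(z,w,g)$ lie in $\Pc_X$. Define $\Y:=\Pc_Y\times[0,1]$, with points $y=(u,g',\rho)$. The objective is
\[
f(x,y):=-\rho+\nu\big(Q'(x,u)-K\|y\|^2\big).
\]
Here $K$ is large enough for strong concavity in $y$, and then $\nu>0$ is small enough that $|f+\rho|\le\xi$ on $\X\times\Y$. The three coupled constraints are
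\begin{equation}\label{eq:three}
\rho\ \ge\ \tilde q_Y(u,g')-\tilde q_X(z,w,g)+C\max\{u_1-z_1,\ u_2-z_2,\ z_1+z_2-u_1-u_2\},
\end{equation}
where $C:=6+6\kappa L_F$. The maximum in \eqref{eq:three} is at least $\|u-z\|_1/3$. Since $\rho\ge0$, we have $v_0\le\xi$.

\smallskip\noindent{\bf Lower bounds on $\phi$.}
Given $x\in\X$, choose $u=z$ and $g'=\Gamma_Y(u)$. The right side of \eqref{eq:three} is then at most $\|z\|^2+\xi-q(z,w)$. This is at most $\eta+\xi<1$, and at most $\xi$ if $o(z)=0$. Therefore Assumption \ref{as:basic} holds, and
\begin{equation}\label{eq:philow}
v_I\ge-\eta-2\xi,\qquad\qquad\phi(x)\ge-2\xi\quad\text{whenever }o(z)=0 .
\end{equation}

\smallskip\noindent{\bf Upper bound on $v_O$.}
The best response to $y$ is $x^*(y)=W'(u)$, whose output coordinates form the lift of $z=F(u)$. Let $e:=\|u-z\|_1$. Then $\|F(z)-z\|_1\le L_Fe$, and so $o(z)^2\ge2o(z)-1\ge1-2\kappa L_Fe$. Also, $\|u\|^2-\|z\|^2\ge-2e$. If $y$ is feasible for \eqref{eq:MmO}, then \eqref{eq:three} gives
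\[
\rho\ge\|u\|^2-\|z\|^2+\eta\,o(z)^2-\xi+Ce/3\ge\eta-\xi .
\]
It follows that
\begin{equation}\label{eq:vOup}
v_O\le-\eta+2\xi .
\end{equation}
Consequently $t_\theta+\epsilon\le-\theta\eta+10\xi=-3\xi$. By \eqref{eq:philow}, every valid output has $o(z)>0$ and yields a fixed point of $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 3]
We reduce from Subset Sum, with positive integers $a_1,\dots,a_n$ and target $a_0\ge1$. For $z\in[0,1]$ let $z_0:=[2z-1]_+$, and for $j=1,\dots,n$ let
\[
b_j:=\min\{1,[2^n(z_{j-1}-2^{-j})+1]_+\},\qquad z_j:=z_{j-1}-2^{-j}b_j .
\]
If $z_0=\sum_j\beta_j2^{-j}$ with $\beta\in\{0,1\}^n$, then $b=\beta$ by induction. Define
\[
o(z):=\Big[1-\Big|\sum_{j=1}^na_jb_j-a_0\Big|-\sum_{j=1}^na_j\min\{b_j,1-b_j\}\Big]_+ .
\]
If $o(z)>0$, rounding $b$ gives a solution. So $o\equiv0$ on no-instances, while $o$ attains the value $1$ on yes-instances. In both cases $o=0$ on $[0,\frac12]$.

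Take $q,\W,W,\eta$ from Lemma \ref{lem:dent}. Let $\X=[0,1]\times\W$, $\Y=[0,2]$ and $f=q(z,w)-y^2$, with the single constraint $z\le y$. Since $\eta\le\frac14$ and $o=0$ on $[0,\frac12]$, we have $q\ge0=q(0,W(0))$ on $\X$. The saddle point $((0,W(0)),0)$ is thus feasible, and $v_O=v_0=0$. Moreover, $\phi=q(z,w)-z^2$. On no-instances $\phi\ge0$, and on yes-instances $v_I=-\eta$. With $\epsilon=(\theta-1)\eta/2$, a valid output has $\phi<0$ exactly on the yes-instances.
\end{proof}

The theorem also shows what becomes of the NP-hardness in \cite{THZ} when the max-min inequality nearly holds.

\begin{corollary}
Consider the task of finding $x$ with $\phi(x)\le v_I+\epsilon$ in a quadratic instance that is promised to satisfy $v_O\le v_I+\epsilon/2$. It is solvable in polynomial time for $k\le2$, and it is PPAD-complete for every fixed $k\ge3$.
\end{corollary}

\begin{proof}
For the upper bounds, solve $\Level_k(1)$ with accuracy $\epsilon/2$. By \eqref{eq:philow} and \eqref{eq:vOup}, the instances in the PPAD reduction satisfy $v_O-v_I\le4\xi=\epsilon/2$. An $\epsilon$-optimal point is a valid output for them, so the hardness carries over.
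\end{proof}

\section{First-order oracle complexity}\label{sec:oracle}

We now turn to general smooth objectives. The algorithm knows $\X,\Y,A,B,c$ and the constants in the assumptions. A query at a point of $\X\times\Y$ returns $f$ and $\nabla f$.

\begin{assumption}\label{as:slater}
There is $\sigma>0$ such that for every $x\in\X$ some $y\in\Y$ satisfies $s(x,y)\ge\sigma\one$.
\end{assumption}

\subsection{Upper bound}

In this subsection, hidden constants depend only on $k,\mu,L,D,\sigma$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:basic}, \ref{as:smooth} and \ref{as:slater} hold, and let $\epsilon\in(0,\frac12)$. A deterministic algorithm finds $x\in\X$ with $\phi(x)\le v_O+\epsilon$ using $O(\log^4(1/\epsilon))$ queries if $k\le2$, and $O(\epsilon^{-(k-1)/2}\log^3(1/\epsilon))$ queries if $k\ge3$.
\end{theorem}

We use the dual function $G(\lambda):=\min_{x\in\X}H(x,\lambda)$. Its gradient is the slack at the saddle point of $\mathcal L(\cdot,\cdot,\lambda)$ \cite[Sec.~4]{THZ}. By strong monotonicity this saddle point is $\sqrt2D/\mu$-Lipschitz in $\lambda$, so $\nabla G$ is Lipschitz with constant $L_G:=2D^2/\mu$. The $x$-part of the saddle point satisfies $\phi(x)\le G(\lambda)$. Our level test takes a single step of the multiplier gradient descent method of \cite{THZ} from each point of a net.

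\begin{lemma}\label{lem:net}
Suppose that the assumptions of Theorem \ref{thm:upper} hold and that $v_O^\delta<t<v_0$. Put $\Lambda:=R/\sigma$, and for $p\in\Delta_k$ define
\[
\bar\lambda(p):=\min\{\alpha(p),\Lambda\}\,p,\qquad\lambda^+(p):=\big[\bar\lambda(p)-\nabla G(\bar\lambda(p))/L_G\big]_+ .
\]
Then every $h$-net of $\Delta_k$ contains a point $p$ with $G(\lambda^+(p))\le t+O(h^2+\delta)$.
\end{lemma}

\begin{proof}
\noindent{\bf A good direction exists.}
Suppose that $p^Ts_{\lambda(p)}>0$ for all $p$. Then each $p$ lies in the closed set $\{p':[s_{\lambda(p')}]_i\ge0\}$ for some $i$ with $p_i>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, these $k$ sets have a common point $p$. There $t\le\psi(\lambda(p))\le v_O$, a contradiction.

Hence some $\hat p\in\Delta_k$ satisfies $\hat p^Ts_{\hat\lambda}\le0$, where $\hat\alpha:=\alpha(\hat p)$ and $\hat\lambda:=\hat\alpha\hat p$. Write $(\hat x,\hat y):=(x_{\hat\lambda},y_{\hat\lambda})$. Assumption \ref{as:slater} gives $\min f+\sigma\hat\alpha\le H(\hat x,\hat\lambda)\le\psi(\hat\lambda)$, so $\hat\alpha\le\Lambda$.

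\smallskip\noindent{\bf Nearby directions give nearby points.}
Choose $p$ in the net with $\|p-\hat p\|\le h$. Write $\bar\lambda=\bar\lambda(p)=\bar\alpha p$ and $(\bar x,\bar y):=(x_{\bar\lambda},y_{\bar\lambda})$, and let $d=(d_x,d_y):=(\bar x-\hat x,\bar y-\hat y)$. The numbers $\bar\alpha$ and $\hat\alpha$ may be far apart, but we claim that
\begin{equation}\label{eq:sign}
(\hat\lambda-\bar\lambda)^TBd_y\le\Lambda Dh\|d\| .
\end{equation}
Let $e:=\psi(\bar\lambda)-\psi(\hat\lambda)$. Part 1 of Lemma \ref{lem:basic} gives $\bar\lambda^TBd_y\le e\le\hat\lambda^TBd_y$. By \eqref{eq:alpha}, $e\ge\gamma(\bar\alpha-\hat\alpha)$, with equality if $\bar\alpha<\Lambda$.

If $\bar\alpha\ge\hat\alpha$, then $e\ge0$, so $\hat p^TBd_y\ge0$. In this case \eqref{eq:sign} follows from $\hat\lambda-\bar\lambda=(\hat\alpha-\bar\alpha)\hat p+\bar\alpha(\hat p-p)$. If $\bar\alpha<\hat\alpha$, then $e\le0$, so $p^TBd_y\le0$. In this case it follows from $\hat\lambda-\bar\lambda=(\hat\alpha-\bar\alpha)p+\hat\alpha(\hat p-p)$.

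The vectors $\hat n:=\nabla_yf(\hat x,\hat y)-B^T\hat\lambda$ and $\bar n:=\nabla_yf(\bar x,\bar y)-B^T\bar\lambda$ are outer normals of $\Y$ at $\hat y$ and $\bar y$. Thus $\hat n^Td_y\le0\le\bar n^Td_y$. Optimality of $\hat x$ and $\bar x$ gives $(\nabla_xf(\bar x,\bar y)-\nabla_xf(\hat x,\hat y))^Td_x\le0$. Strong monotonicity of $(\nabla_xf,-\nabla_yf)$ therefore yields
\[
\mu\|d\|^2+\bar n^Td_y\le(\hat\lambda-\bar\lambda)^TBd_y .
\]
Together with \eqref{eq:sign}, this shows that $\|d\|=O(h)$ and $\bar n^Td_y=O(h^2)$.

\smallskip\noindent{\bf One step suffices.}
Let $\lambda':=\bar\alpha\hat p$ and $n':=\nabla_yf(\hat x,\hat y)-B^T\lambda'$. Then $\|\lambda'-\bar\lambda\|\le\Lambda h$ and $\|n'-\bar n\|=O(h)$. For every $y\in\Y$, strong concavity and $\hat p^Ts_{\hat\lambda}\le0$ give
\begin{align*}
\mathcal L(\hat x,y,\lambda')&\le\psi(\hat\lambda)+(n')^T(y-\hat y)-\frac\mu2\|y-\hat y\|^2\\
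&\le\psi(\hat\lambda)+\bar n^Td_y+\frac{\|n'-\bar n\|^2}{2\mu}\ \le\ t+\gamma\Lambda+O(h^2).
\end{align*}
Hence $G(\lambda')\le t+O(h^2+\delta)$. The point $\lambda^+(p)$ minimizes the quadratic upper model of $G$ at $\bar\lambda$ over $\R^k_+$. Evaluating this model at $\lambda'$ gives $G(\lambda^+(p))\le G(\lambda')+L_G\|\lambda'-\bar\lambda\|^2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\delta\le\sigma/2$ be a sufficiently small constant multiple of $\epsilon$, and replace $c$ by $c-\delta\one$. The tightened instance satisfies the assumptions with comparable constants, and its $\delta$-relaxed max-min value is the original $v_O$. Mixing a feasible $y$ with a Slater point, with weight $\delta/\sigma$ on the latter, shows that tightening lowers $\phi$ by at most $R\delta/\sigma\le\epsilon/2$. By \eqref{eq:outer}, it suffices to run $O(\log(1/\epsilon))$ level tests with tolerance $\epsilon/4$ on the tightened instance.

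Every saddle point that we need solves a strongly monotone Lipschitz variational inequality. Projected gradient descent-ascent finds it to accuracy $\epsilon^{O(1)}$ with $O(\log(1/\epsilon))$ queries. For $k\le2$, the claim now follows from Lemma \ref{lem:two}.

For $k\ge3$, let $h$ be a small constant multiple of $\sqrt\epsilon$, so that the error term in Lemma \ref{lem:net} is at most $\epsilon/16$. Take an $h$-net of size $O(h^{-(k-1)})$. For each $p$ in the net, compute $G(\lambda^+(p))$ and a minimizer of $H(\cdot,\lambda^+(p))$, both within $\epsilon/16$ in value. These depend on $\bar\lambda(p)$ in a Lipschitz way, so $O(\log^2(1/\epsilon))$ queries per point suffice. If some computed value is at most $t+\epsilon/8$, return the corresponding point, which has $\phi\le t+\epsilon/4$. Otherwise Lemma \ref{lem:net} shows that $t\le v_O^\delta$.
\end{proof}

\subsection{Lower bound}

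\begin{theorem}\label{thm:lower}
For every $k\ge3$ there are sets $\X,\Y\subset\R^k$, a system of $k$ coupled constraints, and constants $D,c_k>0$ with the following property. For every sufficiently small $\epsilon$ there is a finite family of $C^\infty$ objectives that satisfy Assumptions \ref{as:basic}, \ref{as:smooth} and \ref{as:slater} with $\mu=\frac12$, $L=3$, $\sigma=1$, and that have $v_I=v_O$. Any randomized algorithm that, on each of them, returns $x$ with $\phi(x)\le v_O+\epsilon$ with probability at least $\frac12$ needs at least $c_k\epsilon^{-(k-1)/2}$ queries in the worst case. This remains true if a query returns the derivatives of all orders.
\end{theorem}

From now on, hidden constants depend only on $k$. Let $d:=k-1\ge2$, let $M\ge2$ be an integer, and put $N:=M^2$. The elements of $\{0,\dots,M-1\}^d$ are called \emph{nodes}. A \emph{list} is an ordering of all nodes that starts at $0$, and we denote its last node by $a^*$. A \emph{list query} at a node returns its predecessor and its successor, or reports their absence.

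\begin{lemma}\label{lem:field}
To every list one can assign a $C^\infty$ field $\tau:\R^d\to\R^d$ such that:
\begin{enumerate}
\item $\tau$ and its first two derivatives are bounded by a constant that depends only on $d$;
\item $\|\tau(U)\|_\infty\ge\frac12$ whenever $U\notin Ma^*+[0,M]^d$;
\item for $U\in[0,N]^d$, we have $\tau_i(U)>0$ if $U_i=0$, and $\tau_i(U)<0$ if $U_i=N$;
\item near any given point, $\tau$ is determined by $O(1)$ list queries.
\end{enumerate}
\end{lemma}
\noindent{\it Proof.} See Appendix \ref{app:oracle}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\noindent{\bf The instance.}
Write $x=(z,\zeta)$ and $y=(u,r)$ with $z,u\in\R^d$, and let
\[
\X:=\{x:\ z\in[0,1]^d,\ \zeta\ge3k,\ \|x\|\le4k\},\qquad\Y:=[0,1]^d\times[3k,4k+1].
\]
For every $z\in[0,1]^d$, the set $\X$ contains the point $(z,\sqrt{16k^2-\|z\|^2})$. The coupled constraints are
\[
r-\zeta\ge u_i-z_i\quad(i=1,\dots,d),\qquad r-\zeta\ge-\sum_{i=1}^d(u_i-z_i).
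\]
The point $y=(z,\zeta+1)$ has slack $\one$. Fix a $C^\infty$ function $\beta:\R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and vanishes outside $(-2,2)^d$. Given a list, define
\begin{align*}
f(x,y):={}&32k^2+\tfrac12\|x\|^2-\tfrac12\|y\|^2-2x^Ty\\
&+\frac\eta N\,\beta(N(u-z))\,\tau(Nu)^T(u-z)-\omega\,\beta(Mu-a^*),\qquad\omega:=\frac{\eta}{10N}.
\end{align*}
The first term of the second line equals $\eta N^{-2}\Phi(Nz,Nu)$, where $\Phi(Z,U)=\beta(U-Z)\tau(U)^T(U-Z)$ has bounded first and second derivatives. Also, $\omega M^2=\eta/10$. We can therefore fix $\eta=\eta(k)>0$ so that the gradient and the Hessian of the second line have norm at most $\frac12$. The Hessian of the first line has norm $\sqrt5$. So the assumptions hold with the stated constants.

\smallskip\noindent{\bf The value of \eqref{eq:mMI}.}
Let $(x,y)$ satisfy the coupled constraints, and write $y-x=(w,\varrho)$. Adding the constraints gives $\varrho\ge0$. They also give $\sum_i[w_i]_+\le d\varrho$ and $\sum_i[-w_i]_+\le k\varrho$. Hence
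\[
x^T(y-x)\ge3k\varrho-k\varrho\ge\|y-x\|_1\ge\|y-x\|.
\]
The first line of $f$ equals $2(16k^2-\|x\|^2)-3x^T(y-x)-\frac12\|y-x\|^2$, and the second line is $\frac12$-Lipschitz. Therefore
\begin{equation}\label{eq:sharp}
f(x,y)\le f(x,x)-2\|y-x\| .
\end{equation}
Since $y=x$ is feasible, we obtain
\begin{equation}\label{eq:phi}
\phi(x)=f(x,x)=2(16k^2-\|x\|^2)-\omega\,\beta(Mz-a^*),\qquad v_I=-\omega .
\end{equation}

\smallskip\noindent{\bf The value of \eqref{eq:MmO}.}
Suppose that $x=x^*(y)$, that $s(x,y)\ge0$, and that $f(x,y)>-\omega$. Since $\partial f/\partial\zeta=\zeta-2r<0$, we have $\|x\|=4k$. Then \eqref{eq:sharp} and \eqref{eq:phi} give
\[
2\|y-x\|<\omega\big(1-\beta(Mz-a^*)\big).
\]
Thus $\|y-x\|<\omega/2$ and $Mz\notin a^*+[0,1]^d$. By part 2 of Lemma \ref{lem:field}, some $i$ has $|\tau_i(Nz)|\ge\frac12$. By part 3, we can move $z_i$ in the direction of the sign of $\tau_i(Nz)$ without leaving $[0,1]$. Adjusting $\zeta$ so that $\|x\|=4k$ gives a curve in $\X$. Its initial velocity $e$ satisfies $e^Tx=0$ and $\|e\|\le2$. Since $\nabla_xf(x,x)=-x-\frac\eta N(\tau(Nz),0)$, we get
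\[
e^T\nabla_xf(x,y)\le-\frac{\eta}{2N}+3\|e\|\,\|y-x\|\le-5\omega+3\omega<0 .
\]
This contradicts $x=x^*(y)$. Hence $v_O\le-\omega$, and Theorem \ref{thm:chain} gives $v_O=v_I$.

\smallskip\noindent{\bf Counting queries.}
Let $M$ be the largest integer for which $\omega>\epsilon$, so that $M=\Theta(\epsilon^{-1/2})$. By \eqref{eq:phi}, a valid output has $\|Mz-a^*\|_\infty<2$, which leaves at most $4^d$ candidates for $a^*$. Near any point, $f$ is determined by $O(1)$ list queries: those needed for $\tau$, and those at the nodes within $\ell_\infty$-distance $2$ of $Mu$. An algorithm with $T$ queries can thus be turned into one that makes $O(T+1)$ list queries and queries $a^*$ with probability at least $\frac12$.

Draw the list uniformly at random, and fix the random choices of the algorithm. After $j$ list queries that miss $a^*$, at most $2j$ links are known. They split the nodes into at least $M^d-2j$ chains. Given the answers, all orders of these chains that start with the chain of $0$ are equally likely. The next query therefore hits $a^*$ with probability at most $1/(M^d-2j-1)$. So $M^d/8$ list queries hit $a^*$ with probability at most $\frac16$. It follows that $T=\Omega(M^d)=\Omega(\epsilon^{-(k-1)/2})$.
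\end{proof}

\section{Concluding Remarks}

For convex-concave problems whose inner level is always feasible, coupled linear constraints reverse the max-min inequality. The max-min value then becomes a guarantee for the minimizer. In the strongly convex-strongly concave settings studied here, bisection achieves this guarantee when there are at most two constraints. With three or more, achieving it is as hard as computing a fixed point.

Two questions remain open. First, the reductions in Theorem \ref{thm:main} use exponentially small accuracy and ill-conditioned data. It would be interesting to know whether well-conditioned quadratic instances remain hard at inverse polynomial accuracy when $k$ grows. Second, we have not determined the logarithmic factors in Theorem \ref{thm:upper}, or its optimal dependence on $\mu$, $L$ and $\sigma$.

\appendix
\section{Proofs}

\subsection{Relations between the coupled problems}\label{app:relations}

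\begin{proof}[Proof of Proposition \ref{prop:values}]
Problem \eqref{eq:saddle} has a unique saddle point. Its $y$-part is the only maximizer of $\Psi$, and its $x$-part is the only best response to that maximizer. Hence $v_O=v_0$ if and only if the saddle point satisfies the coupled constraints. By symmetry, the same condition is equivalent to $v_O'=v_0$. This proves necessity.

For sufficiency, consider the following instances on $[0,1]^2$, with $a,b>0$.
\begin{center}
\begin{tabular}{c|c|c}
objective & constraint & $(v_I,v_O,v_0,v_O',v_I')$\\ \hline
$x^2-y^2$ & $x+y\le2$ & $(0,0,0,0,0)$\\
$a(x^2-2y^2)$ & $x\le y$ & $(-a,0,0,0,0)$\\
$b(2x^2-y^2)$ & $y\le x$ & $(0,0,0,0,b)$\\
$bx^2-ay^2$ & $x+y\ge1$ & $(-a,-a,0,b,b)$
\end{tabular}
\end{center}
In each case the inner player chooses the smallest value available, which gives the last column. If instances are placed on independent variables and their objectives are added, all five values add. Such sums, shifted by a constant, produce every tuple in the statement.
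\end{proof}

\subsection{Computational complexity of \eqref{eq:mMI}}\label{app:complexity}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Part 1 follows from the definition of a saddle point, since $\lambda^TBy$ does not involve $x$. For part 3, note that $y_\lambda$ maximizes $\mathcal L(x_\lambda,\cdot,\lambda)$.

The operator $(\nabla_xf,-\nabla_yf+B^T\lambda)$ is $\mu$-strongly monotone in $(x,y)$ and $D$-Lipschitz in $\lambda$. This gives the Lipschitz bound in part 2. Now let $0\le\alpha<\alpha'$ and $p\ge0$, and put $b:=p^TB(y_{\alpha p}-y_{\alpha'p})$. Part 1 gives
\[
\alpha b\le\psi(\alpha p)-\psi(\alpha'p)\le\alpha'b .
\]
Thus $b\ge0$, and $\psi(\alpha p)\ge\psi(\alpha'p)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:relax}]
For a subset $J$ of the inequalities defining $\X$, let $P_J$ be the set of $(x,y,\rho)\in\X\times\Y\times[0,1]$ that satisfy three conditions: the inequalities in $J$ are tight at $x$; the vector $-\nabla_xf(x,y)$ is a nonnegative combination of their outer normals; and $s(x,y)\ge-\rho\one$. By the KKT conditions, the union of the sets $P_J$ consists of the triples with $x=x^*(y)$ and $s(x,y)\ge-\rho\one$.

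Each $P_J$ is a polytope, and it is the coordinate projection of a polyhedron given by a system of polynomial size. Its vertices therefore have polynomial length. So we can compute an integer $\kappa\ge1$, independent of $J$, such that every vertex has $\rho=0$ or $\rho\ge1/\kappa$.

Let $\delta:=\epsilon/(\kappa R)$, and write a point $(x,y,\delta)\in P_J$ as a convex combination of vertices. The vertices with $\rho>0$ have total weight at most $\kappa\delta<1$. Removing them and renormalizing gives a feasible pair of \eqref{eq:MmO} within distance $3D\kappa\delta$ of $(x,y)$. This changes $f$ by at most $R\kappa\delta=\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:encode}]
Let the circuit have $n$ gates. Introduce variables $w_j=(w_j^+,w_j^-)$, and regard $\ell_j$ as a function of $z$ and $w_1^+,\dots,w_{j-1}^+$. Let $W(z)$ be defined recursively by $w_j^\pm=[\pm\ell_j]_+$, and let $\W$ be any box in the nonnegative orthant that contains its range. The quadratic
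\[
q_j:=(w_j^+-w_j^--\ell_j)^2+2w_j^+w_j^-=\|w_j\|^2-2(w_j^+-w_j^-)\ell_j+\ell_j^2
\]
is nonnegative for $w\ge0$ and vanishes at $w=W(z)$. Let $C\ge1$ be an integer that bounds the norms of the coefficient vectors of the $\ell_j$. Put $K:=6nC$ and
\[
Q:=2K^{2n}\sum_{j=1}^nK^{-2j}q_j .
\]
Substitute $w_j=K^j\omega_j$. The part of $\ell_j$ that is linear in $w$ has absolute value at most $CK^{j-1}\|\omega\|$. Hence the part of $\sum_jK^{-2j}q_j$ that is quadratic in $w$ is at least
\[
\|\omega\|^2-\frac{2\sqrt2\,C}{K}\sum_{j=1}^n\|\omega_j\|\,\|\omega\|\ \ge\ \tfrac12\|\omega\|^2\ \ge\ \tfrac12K^{-2n}\|w\|^2 .
\]
So $\nabla^2_{ww}Q\succeq2I$. Since $W(z)$ minimizes $Q(\cdot,z)$ over $\W$ with value zero, strong convexity gives the stated inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dent}]
Apply Lemma \ref{lem:encode}. Let $w_o$ be the coordinate of the output gate, and restrict it to $[0,1]$. Put $P:=2Q-w_o^2$. Then $P\ge-1$, and $P=-o(z)^2$ at $w=W(z)$. If $o(z)=0$, then $Q\ge w_o^2$, so $P\ge0$. Moreover, $\nabla^2_{ww}P\succeq2I$.

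Let $K\ge1$ be an integer with $\|\nabla^2P\|\le K$. Set $\eta:=1/(4K^2)$ and $q:=\|z\|^2+\eta P$. Both listed properties follow. In a direction $(z,w)$, the Hessian form of $q$ is at least
\[
2\|z\|^2+\eta\big(2\|w\|^2-2K\|w\|\|z\|-K\|z\|^2\big)\ge\|z\|^2+\eta\|w\|^2,
\]
so $q$ is strongly convex.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
By rational Gaussian elimination and rescaling, $q$ is an affine function plus a nonnegative combination of squares of affine functions that map $\mathcal B$ into $[0,1]$. It is therefore enough to treat $g_0^2$ for $g_0\in[0,1]$, with an accuracy of polynomial length.

Add variables $g_1,\dots,g_n$ with $0\le g_j\le\min\{2g_{j-1},2-2g_{j-1}\}$. The identity
\[
(2a-b)(2-2a-b)=4a(1-a)-b(1-b)-b
\]
gives, after telescoping,
\[
\Big(g_0-\sum_{j=1}^n4^{-j}g_j\Big)-g_0^2=\sum_{j=1}^n4^{-j}(2g_{j-1}-g_j)(2-2g_{j-1}-g_j)+4^{-n}g_n(1-g_n).
\]
Take $\tilde q$ to be the affine function in parentheses on the left. The right side is nonnegative. It is at most $4^{-n}$ when each $g_j$ equals its upper bound, and this choice defines $\Gamma$.
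\end{proof}

\subsection{First-order oracle complexity}\label{app:oracle}

\begin{proof}[Proof of Lemma \ref{lem:field}]
Divide $[0,N]^d$ into unit cells, indexed by their lowest corners $I\in\{0,\dots,N-1\}^d$. Two cells are adjacent if they share a facet.

\smallskip\noindent{\bf Routing the list.}
For a node $a$, define two sets of cells, where $i$ ranges over $1,\dots,\lfloor d/2\rfloor$:
\[
\mathcal R_a:=\{I:\ I_{2i}=Ma_{2i}+a_{2i-1}\ \text{for all }i\},\qquad
\mathcal C_a:=\{I:\ I_{2i-1}=Ma_{2i-1}+a_{2i}\ \text{for all }i\}.
\]
If $d$ is odd, we add one condition to each definition. In $\mathcal R_a$ we require $\lfloor I_d/M\rfloor=a_d$. In $\mathcal C_a$ we require $I_d\equiv a_d$ or $I_2\equiv a_d\pmod M$.

All these sets are connected. Each is a product of intervals, except that for odd $d$ one factor of $\mathcal C_a$ is a union of full rows and full columns of the $(I_2,I_d)$-plane. Every cell lies in exactly one set $\mathcal R_a$ and in at most two sets $\mathcal C_b$.

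Let $P_{ab}$ be the cell whose coordinates $I_{2i}$ are as in $\mathcal R_a$, whose coordinates $I_{2i-1}$ are as in $\mathcal C_b$, and which has $I_d=Ma_d+b_d$ if $d$ is odd. Then $P_{ab}\in\mathcal R_a\cap\mathcal C_b$. The cell $P_{aa}$ is contained in $Ma+[0,M]^d$, and $P_{00}$ is the cell at the origin.

For each pair $(a,b)$, fix a simple path in $\mathcal R_a$ from $P_{aa}$ to $P_{ab}$, followed by a simple path in $\mathcal C_b$ from $P_{ab}$ to $P_{bb}$. Concatenating these paths along the list gives a walk from $P_{00}$ to the \emph{terminal cell} $P_{a^*a^*}$. The \emph{flow} through an oriented facet is the net number of times that the walk crosses it. The net outflow is $1$ at $P_{00}$, it is $-1$ at the terminal cell, and it is $0$ elsewhere.

A cell meets at most three of the simple paths in the walk. These paths are determined by the successor of one node and the predecessors of at most two nodes. Hence the flows around a cell lie in $\{-3,\dots,3\}$, and three list queries determine them.

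\smallskip\noindent{\bf From the flow to a continuous field.}
Let $\Sigma$ be the unit sphere of $\|\cdot\|_\infty$ in $\R^d$. Start from the field
\[
\tau_i^0(U):=\max\{-1,\min\{1,1-2U_i\}\}.
\]
It takes values in $\Sigma$ on all facets and outside $[0,N]^d$. Its only zero is the center of $P_{00}$. Its degree is $(-1)^d$ on the boundary of $P_{00}$, and $0$ on the boundary of every other cell.

Two maps from a facet to $\Sigma$ that agree on its relative boundary glue to a map from a $(d-1)$-sphere to $\Sigma$. Since $d\ge2$, for a given first map this glued map can be given any integer degree. Replacing the first map by the second changes the degrees on the boundaries of the two adjacent cells by opposite amounts. For each interior facet with flow $j$ from a cell $I$ to a cell $I'$, we modify $\tau^0$ in this way, so that the degree on the boundary of $I$ decreases by $(-1)^dj$ and the degree on the boundary of $I'$ increases by $(-1)^dj$.

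After these changes, every cell except the terminal one has boundary degree zero. By Hopf's theorem, a map of degree zero between $(d-1)$-spheres extends continuously to the ball. So the field extends to each such cell with values in $\Sigma$. On the terminal cell we extend it with values in $[-1,1]^d$. On the boundary of $[0,N]^d$ and outside it, the field remains $\tau^0$.

\smallskip\noindent{\bf Smoothing.}
Up to translation, $\tau^0$ has finitely many restrictions to facets and cells, and the flows take finitely many values. We make each choice above once for each pattern, independently of $M$ and of the list. The resulting field then has a modulus of continuity that depends only on $d$. Its restriction to a cell is determined by the flows around that cell.

Let $\tau$ be the convolution of this field with a smooth probability density supported in a ball of radius less than $1$. Choose the radius, depending only on $d$, so that no coordinate changes by more than $\frac12$. Property 1 holds because the field is bounded and the density is fixed. Properties 2 and 3 hold because the unsmoothed field lies in $\Sigma$ outside the terminal cell and equals $\tau^0$ on the boundary of $[0,N]^d$. Property 4 holds because, near any point, $\tau$ depends on only $O(1)$ cells.
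\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BN} A. Ben-Tal and A. Nemirovski, \emph{On polyhedral approximations of the second-order cone}, Math. Oper. Res., 26 (2001).

\bibitem{BCCF} M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina, \emph{Improved hardness results for min-max optimization with coupled constraints}, arXiv:2411.03248.

\bibitem{CD} X. Chen and X. Deng, \emph{On the complexity of 2D discrete fixed point problem}, Theoret. Comput. Sci., 410 (2009).

\bibitem{CT} X. Chen and S.-H. Teng, \emph{Paths beyond local search: A tight bound for randomized fixed-point computation}, in Proceedings of FOCS, 2007.

\bibitem{DWZ} Y.-H. Dai, J. Wang, and L. Zhang, \emph{Optimality conditions and numerical algorithms for a class of linearly constrained minimax optimization problems}, SIAM J. Optim., 34 (2024).

\bibitem{DSZ} C. Daskalakis, S. Skoulakis, and M. Zampetakis, \emph{The complexity of constrained min-max optimization}, in Proceedings of STOC, 2021; arXiv:2009.09623.

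\bibitem{EY} K. Etessami and M. Yannakakis, \emph{On the complexity of Nash equilibria and other fixed points}, SIAM J. Comput., 39 (2010).

\bibitem{FGHS} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, \emph{The complexity of computing KKT solutions of quadratic programs}, in Proceedings of STOC, 2024; arXiv:2311.13738.

\bibitem{GG} D. Goktas and A. Greenwald, \emph{Convex-concave min-max Stackelberg games}, in Proceedings of NeurIPS, 2021; arXiv:2110.05192.

\bibitem{Ha} C.-W. Ha, \emph{Minimax and fixed point theorems}, Math. Ann., 248 (1980), pp.~73--77.

\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, \emph{Exponential lower bounds for finding Brouwer fixed points}, J. Complexity, 5 (1989).

\bibitem{HTWX} X. Hu, K.-C. Toh, S. Wang, and N. Xiao, \emph{A minimization approach for minimax optimization with coupled constraints}, arXiv:2408.17213.

\bibitem{Kakutani} S. Kakutani, \emph{A generalization of Brouwer's fixed point theorem}, Duke Math. J., 8 (1941), pp.~457--459.

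\bibitem{KPP} A. Kontogiannis, A. Pagourtzis, and I. Panageas, \emph{The computational landscape of constrained cubic regularization and quadratic programming}, arXiv:2612.28880.

\bibitem{KTK} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, \emph{The polynomial solvability of convex quadratic programming}, USSR Comput. Math. Math. Phys., 20 (1980), pp.~223--228.

\bibitem{Mehta} R. Mehta, \emph{Constant rank bimatrix games are PPAD-hard}, in Proceedings of STOC, 2014; theorem numbering as in arXiv:1402.3350.

\bibitem{PV} P. M. Pardalos and S. A. Vavasis, \emph{Quadratic programming with one negative eigenvalue is NP-hard}, J. Global Optim., 1 (1991), pp.~15--22.

\bibitem{THZ} I. Tsaknakis, M. Hong, and S. Zhang, \emph{Minimax problems with coupled linear constraints: Computational complexity and duality}, SIAM J. Optim., 33 (2023); arXiv:2110.11210.

\bibitem{Wood} D. R. Wood, \emph{Clique minors in Cartesian products of graphs}, New York J. Math., 17 (2011).

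\bibitem{Yarotsky} D. Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks, 94 (2017).

\bibitem{ZXD} H. Zhang, Z. Xu, and Y.-H. Dai, \emph{Iterative minimax games with coupled linear constraints}, arXiv:2212.04672.

\end{thebibliography}
\end{document}
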